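# MONOTONE RISK AND SAMPLE-SIZE EFFICIENCY OF WEIGHTED CROSS-VALIDATION IN KERNEL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** With the best possible bandwidth, a kernel density estimator improves with every new observation. We ask whether a data-based bandwidth can keep this property, and how many observations it wastes. We work on the real line, with the integrated square error and a class of kernels containing the Gaussian, Laplace and logistic densities. For suitable deterministic weights and starting time, we show that a sequential version of weighted least-squares cross-validation has strictly decreasing risk at every sample size, for every square integrable density. It is also asymptotically optimal at each such density, and it matches the best bandwidth for a sample of size $n-O(n^{9/10}\log n)$. Ordinary cross-validation behaves very differently. For some continuous densities with compact support it does worse, for infinitely many $n$, with $n$ observations than with little more than $n^{5/8}$, and this exponent is sharp for bounded densities. Finally, the non-sequential weighted selector with deterministic weights $\gamma_n\to1$ wastes only $o(n)$ observations at every bounded density if and only if $\liminf n^{1/5}(1-\gamma_n)>0$.

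**Keywords:** Kernel density estimation; bandwidth selection; cross-validation; over-penalisation; risk monotonicity.

**AMS Subject Classification (2020):** 62G07, 62G20.

## 1. Introduction

Given independent observations $X_1,X_2,\ldots$ with a square integrable density $f$ on $\mathbb R$, consider the kernel estimator (Rosenblatt, 1956, Parzen, 1962)
$$f_{n,h}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),$$
where $K$ is a symmetric density and $\psi_h=\psi(\cdot/h)/h$ for any function $\psi$. We write $R(\psi)=\|\psi\|^2=\int\psi^2$ and
$$\mathrm{ISE}_n(h)=\|f_{n,h}-f\|^2,\qquad \mathrm{MISE}_n(h)=\mathrm E\,\mathrm{ISE}_n(h),\qquad M(n)=\inf_{h>0}\mathrm{MISE}_n(h).$$
Thus $M(n)$ is the risk of an oracle that knows the best bandwidth.

Tenreiro (2015) proposed to select $h$ as the minimiser $\hat h_\gamma$ of
$$\mathrm{CV}_\gamma(h)=\frac{R(K)}{nh}+\frac{\gamma}{n(n-1)}\sum_{i\ne j}L_h(X_i-X_j),\qquad L=(1-n^{-1})K*K-2K,$$
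where $\gamma=\gamma_n\le1$. For $\gamma=1$ this is the least-squares cross-validation criterion $\mathrm{CV}$ of Rudemo (1982) and Bowman (1984). Tenreiro recommended weights with $1-\gamma_n$ of order $n^{-1/5}$ and reported gains in simulations. For smooth densities, however, he showed that the resulting bandwidth has the same limit distribution as the ordinary one (Hall and Marron, 1987).

Taking $\gamma<1$ amounts to enlarging the variance penalty. The benefits of such over-penalisation have often been observed, but they are hard to establish; see Arlot and Lerasle (2016), Arlot (2019, Section 8.4) and Saumard and Navarro (2021). One reason is that the usual benchmark is already attained with $\gamma=1$. Stone (1984) proved that the ratio between the loss of cross-validation and the smallest possible loss tends to one for every bounded density. Related risk bounds and oracle inequalities are given by Wegkamp (1999), Dalelane (2005), Lerasle et al. (2016) and Lacour et al. (2017).

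A ratio tending to one leaves two questions open. First, the oracle risk $M(n)$ decreases with $n$. Is the same true of the risk of a selector? Second, how many observations does the oracle need in order to do as well as the selector does with $n$? If $r_n$ is the risk of the selector, that is, the expected integrated square error at the selected bandwidth, this *equivalent sample size* is
$$S_n=\sup\{m\ge1: M(m)\ge r_n\}\qquad(\sup\emptyset=0).$$
We call the selector *efficient* at $f$ if $S_n/n\to1$. Comparing sample sizes is the classical way of comparing procedures (Hodges and Lehmann, 1970), and kernels in particular (Silverman, 1986). When $M(n)$ behaves like a power of $n$, efficiency is equivalent to $r_n/M(n)\to1$. In general it is much stronger, because $M$ may have long plateaux.

We show that ordinary cross-validation fails on both counts, and we determine exactly which weights restore efficiency. The smallest order of $1-\gamma_n$ that does so is $n^{-1/5}$, the order that Tenreiro reached by a different argument. We then minimise the weighted criterion sequentially, never allowing the bandwidth to increase. With suitable weights and starting time, this gives an efficient and asymptotically optimal selector whose risk decreases at every step, for every square integrable density.

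The first question has a counterpart in classification. Devroye et al. (1996, Problem 6.16) asked whether a universally consistent rule can have monotone risk, and Pestov (2022) constructed one. Bousquet et al. (2022) showed how to make any classifier monotone, with a guarantee that gives up a constant fraction of the sample and a term of order $(\log n/n)^{1/2}$. For bounded losses, Mhammedi (2021) obtained fast rates, with monotonicity holding with high probability or up to a remainder. From these works, and from Viering et al. (2020), we take the idea of updating an estimate only when the evidence exceeds a margin. Here the loss is unbounded, and the margin must be small enough to preserve the oracle's constant at every density. We know of no earlier bandwidth selector that has been proved both monotone and asymptotically optimal.

Section 2 contains the results on $\hat h_\gamma$, including ordinary cross-validation. Section 3 introduces the sequential selector and states the main theorem. The proofs are in Section 4.

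## 2. Efficiency of $\hat h_\gamma$

The following conditions are assumed throughout, for some positive constants $c$ and $C$.

**(K.1)** $K$ is a continuous symmetric density, twice continuously differentiable on $\mathbb R\setminus\{0\}$, with $|x^jK^{(j)}(x)|\le C/(1+x^2)$ for $j=0,1,2$.

**(K.2)** The Fourier transform $k$ of $K$ is continuously differentiable on $(0,\infty)$. The function $q(u)=-k'(u)/u$ is positive and nonincreasing there, and
$$c\,k(u)^2\le q(u)\le C/(1+u^4).$$

These conditions hold for the Gaussian kernel, where $q=k$, and for the Laplace kernel, where $q=2k^2$. They also hold for the logistic kernel, where $k(u)=\prod_{j\ge1}(1+u^2/j^2)^{-1}$ and $q(u)=2k(u)\sum_{j\ge1}(j^2+u^2)^{-1}$. They exclude the Epanechnikov kernel, whose Fourier transform oscillates.

The weights are always deterministic, with $1/2\le\gamma_n\le1$ and $\gamma_n\to1$. Since $k>0$, we have $R(K)\le K(0)$. Hence, for $n\ge2$, the function $h\,\mathrm{CV}_\gamma(h)$ almost surely has a positive limit at zero and a negative limit at infinity. The minimum of $\mathrm{CV}_\gamma$ over $h>0$ is therefore attained. We always take the largest minimiser, and from now on
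$$r_n=\mathrm E\,\mathrm{ISE}_n(\hat h_{\gamma_n}).$$

We first note that efficiency is the most that can be asked of a selector.

**Proposition 1.** *If $f$ is square integrable and $a>1$, then $\mathrm E\inf_{h>0}\mathrm{ISE}_n(h)>M(\lceil an\rceil)$ for all large $n$. In particular, every bandwidth selector satisfies $\limsup S_n/n\le1$.*

The weights that attain this bound at every bounded density are characterised as follows.

**Theorem 1.** *Under (K.1) and (K.2), and for $\gamma_n\to1$, the following statements are equivalent:*

*i) $\liminf n^{1/5}(1-\gamma_n)>0$;*

*ii) $\hat h_\gamma$ is efficient at every bounded density;*

*iii) for every bounded density and every $0<a<1$, we have $r_n<r_{\lfloor an\rfloor}$ for all large $n$.*

The next result gives the size of the loss when i) fails.

**Theorem 2.** *Assume (K.1), (K.2) and $\gamma_n\to1$, and put*
$$d_n=\{\sqrt n+n(1-\gamma_n)\}^{5/4}.$$

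*a) For every bounded density, the selector $\hat h_\gamma$ satisfies $\liminf S_n/\min(n,d_n)>0$.*

*b) Let $m_n\le n/2$ be positive integers with $\limsup m_n/d_n=\infty$. There is a continuous density with compact support such that*
$$r_n>\max\{r_{m_n},M(m_n)\}\quad\text{for infinitely many }n.$$

For ordinary cross-validation $d_n=n^{5/8}$. Taking $m_n=\lfloor n^{5/8}\log n\rfloor$ for large $n$, we obtain one fixed density for which cross-validation would, infinitely often, have a smaller risk if it discarded all but $m_n$ of its $n$ observations. For $1-\gamma_n\sim n^{-b}$, the sharp exponent is $5/8$ if $b\ge1/2$ and $5(1-b)/4$ if $1/5<b<1/2$. If $0<b\le1/5$, then $S_n\sim n$ at every bounded density.

The ratio of risks does not reveal any of this. By Proposition 2 below, $r_n\le(1+o(1))M(n)$ for every bounded density and all the weights considered here.

The densities in part b) carry small oscillations of very short wavelength $\ell$. Until such an oscillation can be estimated, it contributes a constant to the risk. Just before it becomes worth estimating, cross-validation sometimes moves to a bandwidth of order $\ell$, at an expected cost of order $1/(n\sqrt\ell)$. This cost can exceed everything that has been gained on the smooth part of the density since the sample size was $m_n$.

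## 3. The sequential weighted cross-validation bandwidth

Statement iii) of Theorem 1 concerns proportional increases of the sample size, beyond a point that depends on $f$. To obtain an improvement at every step, we restrict the set over which the criterion is minimised.

Fix a starting time $n_1\ge1$, and put $\underline h_n=(n_1/n)^2$ for $n\ge n_1$. Define $H_n=1$ for $n\le n_1$, and
$$H_n=\mathop{\arg\min}_{\underline h_n\le h\le H_{n-1}}\mathrm{CV}_{\gamma_n}(h),\qquad n>n_1.$$
Both the criterion and the estimator $f_{n,H_n}$ use all of $X_1,\ldots,X_n$, and there is no randomisation. Write
$$\tilde r_n=\mathrm E\,\mathrm{ISE}_n(H_n),\qquad \eta_n=1/\gamma_n-1.$$

**Theorem 3.** *Assume (K.1) and (K.2). Let $\gamma_n$ be nondecreasing, with $\gamma_n\to1$ and*
$$\liminf\frac{n^{1/10}(1-\gamma_n)}{\log n}>0.$$
*There is an integer $n_0$, depending only on $K$ and $(\gamma_n)$, such that the following hold for every starting time $n_1$ and every square integrable density $f$.*

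*a) We have $\tilde r_{n+1}<\tilde r_n$ for all $n\ge n_0$. If $n_1\ge n_0$, then*
$$\tilde r_{n+1}<\tilde r_n\quad\text{for all }n\ge1.$$

*b) For all large $n$,*
$$\tilde r_n\le M\big(\lfloor(1-4\eta_n)n\rfloor\big).$$
*In particular, $H_n$ is efficient at $f$.*

*c) We have*
$$\frac{\tilde r_n}{M(n)}\to1\qquad\text{and}\qquad\frac{\mathrm{ISE}_n(H_n)}{\inf_{h>0}\mathrm{ISE}_n(h)}\xrightarrow{a.s.}1.$$

No smoothness, boundedness or tail condition is imposed on $f$. If $1-\gamma_n$ is of order $n^{-1/10}\log n$, part b) says that choosing the bandwidth from the data and keeping the risk monotone together cost $O(n^{9/10}\log n)$ observations.

The value of $n_0$ given by the proof is large, and we make no claim about performance in small samples. The selector $H_n$ depends on the order of the observations and on the unit of measurement. We do not know whether part a) holds without the constraint $h\le H_{n-1}$. Data-based weights, such as the automatic weight of Tenreiro (2015), are not covered by our results.

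## 4. Proofs

Unless otherwise stated, $c$ and $C$ denote positive constants that depend only on $K$. We omit the index $n$ when no confusion can arise. Put $\partial=h\,d/dh$ and $N=K*K$. By (K.1), the functions $K_h$, $N_h$ and their first two $\partial$-derivatives all have the form $\psi_h$, where $\psi$ is symmetric and
$$|\psi(x)|\le C/(1+x^2).\tag{1}$$

Let $\varphi$ be the characteristic function of $f$, and define
$$v(h)=v_n(h)=\frac{R(K)}{nh},\qquad B(h)=\|K_h*f-f\|^2,\qquad \beta=\partial B.$$
Then $\mathrm{MISE}_n(h)=B(h)+v(h)-R(K_h*f)/n$. Minimising $\mathrm{CV}_\gamma$ is the same as minimising
$$Q=Q_n=\mathrm{CV}_\gamma/\gamma=\mathrm{CV}+\eta v.$$

For real $m\ge2$ let $A(m)=\min_{h>0}\{B(h)+v_m(h)\}$. The minimum exists because $h\{B(h)-R(f)\}\to R(K)-2K(0)\le-R(K)$ as $h\to\infty$. Clearly $A(n)\to0$ and $M(n)\le A(n)\le M(n)+R(f)/n$.

By (K.2), $k$ decreases strictly from $1$ to $0$ on $[0,\infty)$, with $k(u)\le C/(1+u^2)$, and $1-k(u)$ is of exact order $\min(1,u^2)$. Parseval's identity gives
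$$\beta(h)=\frac1{2\pi}\int\rho(h|t|)|\varphi(t)|^2dt,\qquad \rho(u)=2u^2q(u)\{1-k(u)\}.$$
The function $\rho(u)/u^4=2q(u)\int_0^1yq(yu)\,dy$ is nonincreasing, with a finite positive limit at zero. Therefore
$$\beta(h)/h^4\ \text{is nonincreasing},\qquad 0<\beta\le4B\le4R(f).\tag{2}$$

For a bounded function $G$ write $\nu(G)=n^{-1}\sum_i\{G(X_i)-\mathrm EG(X_i)\}$. For symmetric $\psi$, Hoeffding's decomposition reads
$$\frac1{n(n-1)}\sum_{i\ne j}\psi(X_i-X_j)=T(\psi)+D(\psi),$$
where $T(\psi)=\mathrm E\psi(X_1-X_2)+2\nu(\psi*f)$ and $D(\psi)$ is a degenerate U-statistic. It yields
$$\mathrm{CV}(h)=v+B-R(f)+2\nu\big((N_h-2K_h)*f\big)+D(L_h)-T(N_h)/n,\tag{3}$$
$$\mathrm{ISE}(h)=v+B+2\nu\big((N_h-K_h)*f\big)+(1-n^{-1})D(N_h)-T(N_h)/n.\tag{4}$$

Let $\xi=f_{n,h}-K_h*f$ and $b=K_h*f-f$. Then $\mathrm{ISE}=\|\xi\|^2+2\langle\xi,b\rangle+B$ and $\langle\xi,b\rangle=\nu((N_h-K_h)*f)$. We collect the random errors in
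$$Z(h)=\max\big\{|\partial\mathrm{CV}-\beta+v|,\ |\partial\mathrm{ISE}-\beta+v|,\ \big|\|\xi\|^2-v\big|,\ |\langle\xi,b\rangle|\big\}.$$
By (1), (3) and (4), for every $f$ and every sample,
$$|\mathrm{ISE}(h)-R(f)|+Z(h)\le C/h.\tag{5}$$
For the same reason, $Z$, $\beta$ and $v$ are locally Lipschitz, with derivatives bounded by $C/h^2$.

Our first aim is to show that $Z$ is small compared with $v+\beta$, uniformly over all densities. The following lemma, a consequence of the argument of Esseen (1966), replaces the usual bound on $\sup f$. Let $\kappa(h)=\sup_x\mathrm P(x\le X_1\le x+h)$.

**Lemma 1.** *We have $\kappa(h)^5\le Ch\beta(h)$. Equivalently, $\kappa\le Cn^{-1/5}(\beta/v)^{1/5}$.*

*Proof:* The function $x\mapsto\int_{-1}^1(1-|u|)e^{iux}du$ is nonnegative and exceeds $1/2$ on $[-1,1]$. Hence $\kappa(h)\le2\int_{-1}^1|\varphi(u/h)|du$. Since $\rho(u)\ge\rho(1)u^4$ for $0<u\le1$, we also have $\int_{-1}^1u^4|\varphi(u/h)|^2du\le Ch\beta$. Splitting the first integral at $|u|=y$ and using the Cauchy–Schwarz inequality, we get
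$$\kappa\le4y+C(h\beta)^{1/2}y^{-3/2}\quad\text{for all }y>0.$$
Take $y=(h\beta)^{1/5}$. ■

We use the following inequality of Giné et al. (2000); see also Giné and Nickl (2016, Theorem 3.4.8). Let $\Psi$ be a bounded, symmetric and degenerate kernel, and let $\|\Psi\|_{op}$ be the norm of the associated operator on $L^2(f)$. For $x\ge1$, with probability at least $1-Ce^{-x}$,
$$\Big|\sum_{i\ne j}\Psi(X_i,X_j)\Big|\le C\Big\{n\big(x\,\mathrm E\Psi^2\big)^{1/2}+n\|\Psi\|_{op}\,x+\big(n\sup_y\mathrm E\Psi(X_1,y)^2\big)^{1/2}x^{3/2}+\|\Psi\|_\infty x^2\Big\},$$
where $C$ is universal.

**Lemma 2.** *For $n\ge2$, $h>0$ and $x\ge1$, with probability at least $1-Ce^{-x}$,*
$$Z\le C\Big\{\big(\sqrt{\kappa x}+x^2/\sqrt n\big)\sqrt{v(v+\beta)}+\kappa xv\Big\}.$$

*Proof:* Let $\psi$ satisfy (1). Summing over intervals of length $h$ gives $\||\psi_h|*f\|_\infty\le C\kappa/h$ and $\|\psi_h^2*f\|_\infty\le C\kappa/h^2$. Thus $|T(\psi_h)|/n\le C\kappa v$.

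The kernel $\Psi$ of $D(\psi_h)$ satisfies $\|\Psi\|_\infty\le C/h$ and $\sup_y\mathrm E\Psi(X_1,y)^2\le C\kappa/h^2$. By Schur's test, $\|\Psi\|_{op}\le C\kappa/h$. With the stated probability, therefore,
$$|D(\psi_h)|\le Cv\big(\sqrt{\kappa x}+\kappa x+x^2/\sqrt n\big).$$

By (3) and (4), it remains to bound $\nu(G)$, where $G$ is the convolution of $f$ with $\partial K_h$, $\partial N_h$ or $N_h-K_h$. The corresponding Fourier multipliers, as functions of $u=h|t|$, are $-u^2q$, $-2u^2qk$ and $-k(1-k)$. By (K.2), each of them, say $\mu$, satisfies $(1+u^2)\mu(u)^2\le C\rho(u)$. Hence
$$\|G\|^2+h^2\|G'\|^2\le C\beta.$$
On an interval $I$ of length $h$ we have $\sup_IG^2\le(2/h)\int_I(G^2+h^2G'^2)$. It follows that $\|G\|_\infty^2\le C\beta/h$ and $\mathrm EG(X_1)^2\le C\kappa\beta/h$. By Bernstein's inequality,
$$|\nu(G)|\le C\sqrt{v\beta}\,\big(\sqrt{\kappa x}+x/\sqrt n\big)$$
with probability at least $1-2e^{-x}$. ■

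Put $\delta_n=n^{-1/10}\log n$. Given a sequence $\varepsilon_n\to0$ with $\liminf\varepsilon_n/\delta_n>0$, define
$$\Omega_n=\big\{Z(h)\le\varepsilon_n\{v(h)+\beta(h)\}\ \text{for all }h\in[n^{-10},n^{10}]\big\}.$$
Unless another choice is specified, $\varepsilon_n=\delta_n$.

**Lemma 3.** *a) We have $\mathrm P(\Omega_n^c)\le C\exp(-c\log^2n)$, with constants depending only on $K$ and $(\varepsilon_n)$.*

*b) If $f\le F$ and $h\ge c_0/n$, then $\mathrm EZ^4\le C\min(1,h)^2v^2(v+\beta)^2$, where $C$ depends only on $K$, $F$ and $c_0$.*

*Proof:* By Lemma 1, for $x\le n^{1/5}$ the bound in Lemma 2 is at most $Cn^{-1/10}\sqrt x\,(v+\beta)$. Take $x=c\log^2n$, with $c$ so small that this is at most $\varepsilon_n(v+\beta)/2$ for large $n$. Apply a union bound over a grid of mesh $n^{-50}$ in $[n^{-10},n^{10}]$. Between grid points, $Z$, $v$ and $\beta$ vary by $O(n^{-30})$, whereas $\varepsilon_nv\ge n^{-12}$ for large $n$. This proves a).

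In b), both $\sqrt\kappa$ and $n^{-1/2}$ are at most $C\min(1,\sqrt h)$. It suffices to integrate the tail bound of Lemma 2. ■

For $n^{-10}\le h<h'$, put $I_B=B(h')-B(h)$ and $I_v=v(h)-v(h')$. These are the integrals of $\beta$ and $v$ over $[h,h']$ with respect to $dy/y$. Thus, on $\Omega_n$, for $\Phi=\mathrm{CV}$ and for $\Phi=\mathrm{ISE}$,
$$|\Phi(h')-\Phi(h)-I_B+I_v|\le\varepsilon(I_B+I_v)+Cn^{-10}\mathbf 1\{h'>n^{10}\},\tag{6}$$
where the last term comes from (5). Moreover, $\|f_{n,h}\|^2\ge v(h)$ because $K\ge0$. Hence, for fixed $f$ and large $n$,
$$\mathrm{ISE}(h)\ge cn^9\ \text{ if }h<n^{-10},\qquad \mathrm{ISE}(h)\ge R(f)/2\ \text{ if }h>n^{10}.\tag{7}$$

We need two further lemmas, on the location of the oracle bandwidth and of $\hat h=\hat h_\gamma$.

**Lemma 4.** *Let $f$ be square integrable. For large $m$, $\mathrm{MISE}_m$ has a minimiser $h_m$. It satisfies $mh_m\to\infty$ and $h_m=O(m^{-1/5})$. If $\int t^4|\varphi(t)|^2dt=\infty$, then $h_m=o(m^{-1/5})$. Finally, as $m\to\infty$ with $m\le n$,*
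$$M(m)-\mathrm{MISE}_n(h_m)=(1+o(1))(1-m/n)\,v_m(h_m).\tag{8}$$

*Proof:* The function $\mathrm{MISE}_m$ tends to $\infty$ at zero and to $R(f)$ at infinity, while $M(m)\to0$. So $h_m$ exists for large $m$, and $B(h_m)+v_m(h_m)\to0$. Hence $h_m\to0$ and $mh_m\to\infty$.

Since $R(K_h*f)$ decreases with $h$, stationarity gives $\beta(h_m)\le v_m(h_m)$, that is,
$$mh_m^5\le R(K)h_m^4/\beta(h_m).$$
The bounds on $h_m$ follow from (2) and monotone convergence. The left side of (8) equals $(m^{-1}-n^{-1})\{R(K)/h_m-R(K_{h_m}*f)\}$, and $R(K_{h_m}*f)\le R(f)$. ■

**Lemma 5.** *Let $f\le F$ and $\Omega_n'=\Omega_n\cap\{\hat h>n^{-10}\}$. Uniformly over such densities,*
$$\mathrm E\big[\{1+\mathrm{ISE}(\hat h)\}\,\mathbf 1_{(\Omega_n')^c}\big]=O(n^{-4}).$$

*Proof:* Since $Q(\hat h)\le0$ and $N\ge0$, we have
$$\sum_{i<j}K\big((X_i-X_j)/\hat h\big)\ge(n-1)R(K)/4.$$
By (1), the pairs with $|X_i-X_j|>n\hat h$ contribute at most $C$ to this sum. For large $n$, at least two distinct pairs must therefore satisfy $|X_i-X_j|\le n\hat h$.

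Two given distinct pairs both have distance at most $y$ with probability at most $(2Fy)^2$. Hence $\mathrm P(\hat h\le h)\le4F^2n^6h^2$ for all $h>0$, and
$$\mathrm E\big[(1+1/\hat h)\mathbf 1\{\hat h\le n^{-10}\}\big]=O(n^{-4}).$$
We conclude by (5) and Lemma 3.a). ■

**Proof of Proposition 1:** Take $1<a'<a$, and let $h$ minimise $B+v_n/a'$. Since $A(a'n)\to0$, we have $h\to0$ and $nh\to\infty$. We compare $\mathrm{ISE}(y)$ with $\mathrm{ISE}(h)$ on $\Omega_n$, for large $n$.

If $n^{-10}\le y<h$, the increments between $y$ and $h$ satisfy $I_B\le I_v/a'$, so (6) gives $\mathrm{ISE}(y)\ge\mathrm{ISE}(h)$. The same holds for $y<n^{-10}$, by (5) and (7). If $y>h$, then $I_B\ge I_v/a'$ and $I_v\le v(h)$, so that
$$\mathrm{ISE}(y)-\mathrm{ISE}(h)\ge-(1-1/a'+2\varepsilon)v(h)-Cn^{-10}.$$

The complement of $\Omega_n$ is negligible, because $\mathrm{ISE}(h)=O(n)$. Also, $\mathrm{MISE}_n(h)=B(h)+(1-o(1))v(h)$. Therefore
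$$\mathrm E\inf_y\mathrm{ISE}(y)\ge B(h)+(1/a'-o(1))v(h)>B(h)+v(h)/a\ge M(\lceil an\rceil).\qquad■$$

**Proof of Theorem 3:** Take $\varepsilon_n=\eta_n/5$ and $\omega_n=(1-\varepsilon_n)/(1+\varepsilon_n)$. We consider only indices for which $\eta_n\le1/10$. On $\Omega_n$, for $n^{-10}\le h\le1$,
$$(1-\varepsilon)\beta-(1+\eta+\varepsilon)v\le\partial Q\le(1+\varepsilon)\beta-(1+\eta-\varepsilon)v,\tag{9}$$
and $\partial\mathrm{ISE}$ satisfies the same bounds with $\eta$ replaced by zero. We have $\omega(1+\eta-\varepsilon)\ge1+\varepsilon$ and $(1+\eta+\varepsilon)/\omega\le1-\varepsilon+3\eta$. It follows that
$$\omega\,\partial Q\le(1-\varepsilon)\beta-(1+\varepsilon)v\le\partial\mathrm{ISE}\le\omega^{-1}\partial Q+3\eta v.\tag{10}$$
This is where the weight is used: on $\Omega_n$, a reduction of the bandwidth that lowers $Q$ also lowers the actual loss.

a) For $n<n_1$ the bandwidth is fixed, and
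$$\tilde r_n-\tilde r_{n+1}=\frac{R(K)-R(K*f)}{n(n+1)}>0.$$
Now let $n\ge\max(n_1,200)$, and write $\tilde r_n-\tilde r_{n+1}=\mathrm E(\Delta_1+\Delta_2)$, where
$$\Delta_1=\mathrm{ISE}_n(H_n)-\mathrm E\{\mathrm{ISE}_{n+1}(H_n)\mid X_1,\ldots,X_n\},$$
$$\Delta_2=\mathrm{ISE}_{n+1}(H_n)-\mathrm{ISE}_{n+1}(H_{n+1}).$$
By (5), $|\Delta_1|+|\Delta_2|\le Cn^2$. We bound the sum from below on $\Omega_n\cap\Omega_{n+1}$. In the rest of this part, $v$, $\beta$, $Z$, $\xi$ and $b$ without arguments refer to sample size $n$ and bandwidth $H_n$.

Adding an observation replaces $\xi$ by $(n\xi+\zeta)/(n+1)$. Conditionally on the past, $\zeta$ is centred, and $\|\zeta\|^2$ has mean $V\le nv$. Hence
$$(n+1)\Delta_1=\frac{2n+1}{n+1}\|\xi\|^2+2\langle\xi,b\rangle-\frac V{n+1}\ge v-4Z\ge v-4\varepsilon_n(v+\beta).\tag{11}$$
Integrating (10) at sample size $n+1$ gives
$$\Delta_2\ge\omega_{n+1}\{Q_{n+1}(H_n)-Q_{n+1}(H_{n+1})\}\ge0.\tag{12}$$
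If $\beta\le2v$, these inequalities and $\varepsilon_n\le1/50$ imply
$$\Delta_1+\Delta_2\ge\frac v{2(n+1)}.\tag{13}$$

Suppose instead that $\beta>2v$. Then $\partial Q_n(H_n)>0$ by (9), which forces $H_n=\underline h_n$. (For $n=n_1$ this holds by definition.) For $\underline h_{n+1}\le h\le\underline h_n$, it follows from (2) and the definition of $\underline h_n$ that
$$\beta(h)\ge\Big(\frac n{n+1}\Big)^8\beta,\qquad v_{n+1}(h)\le\frac{n+1}n\,v.$$
By (9), $\partial Q_{n+1}\ge\beta/3$ on this interval, whose logarithmic length is at least $2/(n+1)$. Since $Q_{n+1}(H_{n+1})\le Q_{n+1}(\underline h_{n+1})$ and $\omega_{n+1}\ge1/2$, (12) gives $(n+1)\Delta_2\ge\beta/3$. This exceeds the term $4\varepsilon_n(v+\beta)$ in (11), so (13) holds in this case too.

Finally, $v\ge R(K)/n$ because $H_n\le1$. Lemma 3.a) now gives
$$\tilde r_n-\tilde r_{n+1}\ge\frac{R(K)}{2n(n+1)}-Cn^2e^{-c\log^2n}.$$
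The constants depend neither on $f$ nor on $n_1$. The right side is therefore positive for all $n\ge n_0$, with $n_0$ as stated.

b) Put $j=\lfloor n^{1/20}\rfloor$ and $m=\lfloor(1-4\eta_n)n\rfloor$, and let $h=h_m$. For large $n$ we have $j\ge n_1$ and, by Lemma 4,
$$\underline h_n\le h\le\underline h_j\le H_j.$$
Let $\Omega_n^*=\bigcap_{j<i\le n}\Omega_i$. The probability of its complement tends to zero faster than any power of $n$. We claim that, on $\Omega_n^*$,
$$\mathrm{ISE}_n(H_n)\le\mathrm{ISE}_n(h)+3\eta_nv_n(h).\tag{14}$$

If $h\le H_n$, then $Q_n(H_n)\le Q_n(h)$, and (14) follows by integrating the last inequality of (10) over $[h,H_n]$.

If $h>H_n$, divide $[H_n,h]$ into the intervals $[H_i,\min(H_{i-1},h)]$, where $j<i\le n$ and $H_i<h$. Since $\varepsilon_n\le\varepsilon_i$ and $v_n\le v_i$, on the $i$th interval we have
$$\partial\mathrm{ISE}_n\ge(1-\varepsilon_i)\beta-(1+\varepsilon_i)v_i\ge\omega_i\,\partial Q_i.$$
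By the definition of $H_i$, the increment of $Q_i$ over that interval is nonnegative. Summing over $i$ gives $\mathrm{ISE}_n(h)\ge\mathrm{ISE}_n(H_n)$, and (14) is proved.

Taking expectations, and using (5) outside $\Omega_n^*$, we obtain
$$\tilde r_n\le\mathrm{MISE}_n(h)+(3+o(1))\eta_nv_n(h).$$
By (8), $M(m)\ge\mathrm{MISE}_n(h)+(4-o(1))\eta_nv_n(h)$. This proves the inequality in b), and efficiency follows from Proposition 1.

c) On $\Omega_n$, for bandwidths in $[n^{-10},n^{10}]$, (2) gives
$$|\mathrm{ISE}-B-v|\le3Z\le12\varepsilon(B+v).$$
Together with (7), this shows that $\inf_y\mathrm{ISE}_n(y)\ge(1-o(1))A(n)$ on $\Omega_n$.

For $m$ and $h$ as in b),
$$B(h)+v_n(h)\le(1+o(1))M(m),\qquad M(m)\le\frac nmM(n)\le(1+o(1))A(n).$$
Thus (14) gives $\mathrm{ISE}_n(H_n)\le(1+o(1))A(n)$ on $\Omega_n^*$. The almost sure statement follows from the Borel–Cantelli lemma. The same bounds and part b) give $(1-o(1))M(n)\le\tilde r_n\le(n/m)M(n)$. ■

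We turn to the non-sequential selector, for which we need two upper bounds. In both, $f\le F$, and the constants and the meaning of "large $n$" depend only on $K$, $F$ and $(\gamma_n)$.

**Proposition 2.** *For large $n$,*
$$r_n\le A(n)+C\max(\eta_n,\delta_n)\{A(n)-A(2n)\}+Cn^{-4}.$$

*Proof:* Take $\varepsilon_n=\max(\eta_n,\delta_n)$, and let $h$ attain $A(n)$. Since $v(h)\le R(f)\le F$, we have $h\ge c/n$. Put
$$x=B(\hat h)-B(h),\qquad y=v(\hat h)-v(h),\qquad \Delta=A(n)-A(2n),$$
and let $z=\varepsilon(|x|+|y|)+Cn^{-10}$. On $\Omega_n'$, (6) and $Q(\hat h)\le Q(h)$ give
$$0\le x+y\le2z,\qquad\mathrm{ISE}(\hat h)\le\mathrm{ISE}(h)+3z.$$

Applying $A(2n)\le B+v/2$ at $h$ and at $\hat h$, we get $v(h)\le2\Delta$ and $v(\hat h)\le2\Delta+4z$. Hence $|x|+|y|\le4\Delta+10z$. When $\varepsilon\le1/20$, this implies $z\le8\varepsilon\Delta+Cn^{-10}$. Take expectations and use Lemma 5. ■

In the next bound the bias has coefficient exactly one. This feature, and the absorption of the noise by the excess penalty, are in the spirit of the risk hulls of Cavalier and Golubev (2006); see also Kneip (1994) on ordered smoothers.

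**Proposition 3.** *There is $c_0>0$ such that, for large $n$ and $c_0/n\le h\le1$,*
$$r_n\le\mathrm{MISE}_n(h)+C(\eta+\sqrt h)\,v(h)+\frac C{\sqrt n+n\eta}.$$

*Proof:* By (2), we can choose $c_0$ so that $\beta\le v/2$ on $(0,c_0/n]$. On $\Omega_n'$ we then have $\partial Q<0$ on $[n^{-10},c_0/n]$, and hence $\hat h>c_0/n$. By Lemma 5 it suffices to work on this event. Put $\tau(y)=\min(1,\sqrt y)$.

Suppose first that $\hat h<h$, and let $\theta(y)=\max\{\eta,\tau(y)\}/4$. This function is nondecreasing and at most $1/4$. Integration by parts gives
$$\int_{\hat h}^h(1-\theta)\,\partial Q\,\frac{dy}y=\{1-\theta(h)\}\{Q(h)-Q(\hat h)\}+\int_{\hat h}^h\{Q-Q(\hat h)\}\,d\theta\ge0.$$
Moreover,
$$(1-\theta)\partial Q-\partial\mathrm{ISE}\le2Z-\theta(v+\beta)+\{2\theta-(1-\theta)\eta\}v,$$
and the last coefficient in braces is at most $\tau\mathbf 1\{\tau>\eta\}$. Therefore
$$\mathrm{ISE}(\hat h)-\mathrm{ISE}(h)\le\int_{c_0/n}^1\Big[\{2Z-\theta(v+\beta)\}_++\tau v\,\mathbf 1\{\tau>\eta\}\Big]\frac{dy}y.$$
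We use Lemma 3.b) and the inequality $(x-y)_+\le x^4/y^3$ for $x,y>0$. The expectation of the term in square brackets is at most $C\tau^4v/\theta^3$. That of the integral is thus at most
$$\frac Cn\int_{c_0/n}^1\frac{dy}{\max(\eta,\sqrt y)^3}\le\frac C{\sqrt n+n\eta}.$$

If $\hat h>h$, a similar integration by parts gives $\int_h^{\hat h}(1+\tau)\,\partial Q\,dy/y\le0$. Subtracting this from the increment of $\mathrm{ISE}$, we find
$$\mathrm{ISE}(\hat h)-\mathrm{ISE}(h)\le\int_h^\infty\Big[\{3Z-\tau(v+\beta)\}_++2(\tau+\eta)v\Big]\frac{dy}y.$$
By Lemma 3.b), the expectation of the right side is at most $C\int_h^\infty(\tau+\eta)v\,dy/y\le C(\sqrt h+\eta)v(h)$. ■

The next proposition produces the inequality of Theorem 2.b) at a single sample size.

**Proposition 4.** *Let $m=m_n\le n/2$ satisfy $m_n/d_n\to\infty$ along an infinite set $\mathcal N$. There is $\Lambda$, depending only on $K$, with the following property. Let $p$ be an infinitely differentiable density with compact support, such that $p\ge\Lambda R(p)$ on an open interval $J$ centred at zero, and let $0<\zeta<1$. For all large $n\in\mathcal N$ there is an infinitely differentiable density $f$ with $|f-p|\le\zeta p$, under which $r_n>\max\{r_m,M(m)\}$.*

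*Proof:* Limits are taken along $\mathcal N$. The symbols $O$ and $o$ may depend on $p$ and $J$, but $C$ depends only on $K$.

*The perturbation.* Define $\ell$ by $n^2\ell=(\sqrt n+n\eta)m^{4/5}$, and put $\sigma=1/(n\sqrt\ell)$. Since $\sqrt n+n\eta=o(m^{4/5})$,
$$n\ell\to\infty,\qquad\eta=o(\sqrt\ell),\qquad m^{-4/5}=o(\sigma),\qquad\ell=o(n^{-2/5}).$$
Let $w=2k-k^2$, let $u_*$ maximise $uw(u)$ over $u>0$, and put $w_*=w(u_*)$. With $E=R(K)/(n\ell u_*w_*)$, we have
$$v(h)\ge E\,w(h/\ell)\quad\text{for all }h>0,\quad\text{with equality at }h=u_*\ell.\tag{15}$$

Let $W_0$ be standard normal. Fix $z>2$, depending only on $K$, so large that
$$2c_1:=(z-2)w_*\,\mathrm P(z+1\le W_0\le z+2)-\mathrm E(W_0-2z)_+>0.$$
This is possible because the logarithms of the two terms are asymptotic to $-z^2/2$ and $-2z^2$.

Fix a nonzero, even, infinitely differentiable function $\chi$ with support in $J$. Let $g$ be the function $\chi(x)\sin(x/\ell)$, normalised so that $\|g\|=1$. Define
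$$\lambda=\frac{\int\chi^2p}{\int\chi^2}\ge\Lambda R(p),\qquad s=\Big(\frac{\lambda E}n\Big)^{1/2},\qquad\alpha=(E-2zs)^{1/2},\qquad f=p+\alpha g.$$
Here $s=\sigma\{\lambda R(K)/(u_*w_*)\}^{1/2}=o(E)$, so that $\alpha^2\sim E\to0$. Since $g$ is odd and uniformly bounded, $f$ is a density with $|f-p|\le\zeta p$ for large $n$.

Under $f$, the variance of $g(X_1)$ tends to $\lambda$. By Lindeberg's theorem, $W=\alpha\nu(g)/s$ converges in distribution to $W_0$, and $\mathrm EW^2\to1$.

*A lower bound for $\hat h$.* The Fourier formula for $\beta$ gives $\beta(h)\le O(h^4)+CE$, and $\ell^4=o(E)$. So there is $u_0\in(0,u_*)$, depending only on $K$, such that $\beta\le v/2$ on $(0,u_0\ell]$ for large $n$. On $\Omega_n$ we then have $\partial Q<0$ on $[n^{-10},u_0\ell]$. By Lemma 5,
$$\mathrm P(\hat h<u_0\ell)=O(n^{-4}).\tag{16}$$

*Expansion of the criterion and of the loss.* Let $\hat p$ and $\hat g$ denote Fourier transforms, and let $\varphi_n$ be the empirical characteristic function, so that $\mathrm E|\varphi_n-\varphi|^2\le1/n$. Let $B_p(h)=O(h^4)$ be the function $B$ for the density $p$.

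Let $\psi$ be $N-2K$ or $N-K$, with Fourier transform $\mu=-w$ or $\mu=-k(1-k)$. Both $\mu(u)$ and $u\mu'(u)$ are bounded, and therefore
$$\sup_h|\mu(ht)-\mu(h/\ell)|\le C\ell\,\big||t|-1/\ell\big|.$$
The transforms of $\chi$ and $p$ decrease faster than any power. Hence $\hat g$ is uniformly bounded, and
$$\int\big||t|-1/\ell\big|\,|\hat g(t)|\,dt=O(1),\qquad\int|\hat p\hat g|=O(\ell^3).$$
By Parseval's identity and Fourier inversion, it follows that
$$B(h)=B_p(h)+\alpha^2\{1-w(h/\ell)\}+O(1/n)\quad\text{uniformly in }h,\tag{17}$$
$$\mathrm E\sup_h|\alpha\nu(\psi_h*g)-\mu(h/\ell)sW|=O(1/n).$$

Next let $G$ be $(N_h-2K_h)*p+p$ or $(N_h-K_h)*p$. Its Fourier transform is bounded in modulus by $\{1-k(ht)\}|\hat p(t)|$. Thus, uniformly in $h$,
$$2|\nu(G)|\le\frac12B_p(h)+\frac1\pi\int_{|t|\le n^{1/10}}|\varphi_n-\varphi|^2dt+O(1/n).$$
The integral has expectation $O(n^{-9/10})=o(\sigma)$.

Finally, let $\psi$ be $K$ or $N$. The density of $X_1-X_2$ is at most $R(f)$, so $\mathrm ED(\partial\psi_h)^2\le CR(f)/(n^2h)$. Consequently,
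$$\mathrm E\sup_{h\ge u_0\ell}|D(\psi_h)|\le\int_{u_0\ell}^\infty\mathrm E|D(\partial\psi_h)|\,\frac{dh}h\le CR(f)^{1/2}\sigma.$$
For $h\ge u_0\ell$, the terms $T(N_h)/n$ and $\eta v(h)$ are uniformly $o(\sigma)$. So is $B_p(u_*\ell)$.

We insert these estimates in (3) and (4), and use (15), the identity $\alpha^2+2sW=E+2s(W-z)$ and the inequalities $0\le2k(1-k)\le w$. Put $Q_0=\alpha^2-R(f)-2\nu(p)$. We obtain a random variable $Y\ge0$, with
$$\mathrm EY\le\{CR(p)^{1/2}+o(1)\}\sigma\le\{C\Lambda^{-1/2}+o(1)\}s,$$
such that, for all $h\ge u_0\ell$,
$$\begin{aligned}
Q(h)-Q_0&\ge-2s\,w(h/\ell)(W-z)-Y,\\
Q(u_*\ell)-Q_0&\le-2s\,w_*(W-z)+Y,\\
\mathrm{ISE}(h)-\alpha^2&\ge s\,w(h/\ell)(2z-W_+)-Y.
\end{aligned}$$

*Comparison of the risks.* Suppose that $\hat h\ge u_0\ell$. If $z+1\le W\le z+2$, the first two inequalities give $w(\hat h/\ell)\ge w_*-Y/s$. In all cases $0\le w\le1$. The third inequality therefore yields
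$$\mathrm{ISE}(\hat h)\ge\alpha^2+s(z-2)w_*\mathbf 1\{z+1\le W\le z+2\}-s(W-2z)_+-(z-1)Y.$$
The right side is at most one for large $n$, so the event in (16) costs only $O(n^{-4})$ in expectation. Choose $\Lambda$ so that $(z-1)C\Lambda^{-1/2}<c_1$. Then, for large $n$,
$$r_n\ge\alpha^2+c_1s.$$

On the other hand, (17) at $h=m^{-1/5}$ gives $M(m)\le A(m)\le\alpha^2+O(m^{-4/5})$. By (15) and (17), $A(2m)\ge A(n)\ge\alpha^2-O(1/n)$. Proposition 2, applied at sample size $m$, now gives $r_m\le\alpha^2+O(m^{-4/5})$. Since $m^{-4/5}=o(s)$, the proof is complete. ■

**Proof of Theorem 2:** a) Fix $0<a<1$, and let $m\to\infty$ with $m\le an$. Proposition 3 with $h=h_m$, together with Lemma 4, gives
$$M(m)-r_n\ge(1-a-o(1))\,v_m(h_m)-O\Big(\frac1{\sqrt n+n\eta}\Big).\tag{18}$$
By Lemma 4, $\liminf m^{4/5}v_m(h_m)>0$. The right side of (18) is therefore eventually positive for $m=\lfloor c_f\min(n,d_n)\rfloor$, if $c_f>0$ is small enough.

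b) Choose an infinitely differentiable density $p_0$ with compact support such that $p_0\ge8\Lambda R(p_0)$ on some open interval $J$ centred at zero. It suffices to add a high and very narrow bump to a fixed density, and to normalise. Every density $p$ with $p_0/2\le p\le2p_0$ then satisfies $p\ge\Lambda R(p)$ on $J$.

Suppose that two densities satisfy $|f_1-f_2|\le\zeta f_2$. Then $\|f_1-f_2\|\le\zeta\|f_2\|$, and the likelihood ratio of $n$ observations lies between $(1-\zeta)^n$ and $(1+\zeta)^n$. For fixed large $n$, the values of $r_n$ and $M(n)$ under $f_1$ therefore tend to their finite values under $f_2$ as $\zeta\to0$, uniformly in $f_1$. Thus the strict inequality of Proposition 4 is preserved under all sufficiently small relative perturbations.

Apply Proposition 4 repeatedly. This gives densities $p_j$ with $|p_j-p_{j-1}|\le\zeta_jp_{j-1}$, and increasing sample sizes $n(j)$, such that the required inequality holds under $p_j$ at $n(j)$. Choose the $\zeta_j$ successively, decreasing so fast that $p_0/2\le p_j\le2p_0$ for all $j$, and that the combined effect of all later steps preserves each inequality already obtained. The uniform limit of the $p_j$ is a continuous density with compact support, and it satisfies the inequality at every $n(j)$. ■

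**Proof of Theorem 1:** Assume i), let $f$ be bounded, and put $m=\lfloor an\rfloor$ with $0<a<1$. We show that $r_n<M(m)$ for large $n$.

If $\int t^4|\varphi(t)|^2dt=\infty$, then $n^{4/5}v_m(h_m)\to\infty$ by Lemma 4. The last term in (18) is $O(n^{-4/5})$, and the claim follows.

If the integral is finite, then $B(h)/h^4$ has a finite positive limit at zero. Hence $n^{4/5}A(n)$ and $n^{4/5}M(n)$ have a common finite positive limit. Proposition 2 gives $r_n\le(1+o(1))M(n)<M(m)$.

In view of Proposition 1, this proves ii).

Now assume ii), and take $a<a'<1$. By efficiency and Proposition 1, for large $n$,
$$r_n\le M(\lfloor a'n\rfloor)<r_{\lfloor an\rfloor},$$
which is iii).

Finally, if i) fails, then $\limsup n/d_n=\infty$. Theorem 2.b) with $m_n=\lfloor n/2\rfloor$ shows that iii) fails. ■
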